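\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\diag}{diag}

\title{Exact Gain Bounds for Decentralized Control of Sufficiently Heated Coupled Loop Thermosyphon Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the global stabilization of coupled thermosyphon loops by proportional feedback of one local temperature state. The number of loops is arbitrary, and the momentum and thermal couplings are symmetric and nonnegative. When every Rayleigh number is at least an explicit threshold, we determine the set of globally stabilizing gains exactly. It is given by one matrix inequality, its boundary is included, and the ratios of the Rayleigh numbers are unrestricted. For the triangular system of Dey and Wu, whose couplings lie between $0$ and $1$, the threshold is at most $9/2$. The proof uses a maximum principle for an adjoint system and covers cases that have no quadratic Lyapunov function. The threshold serves only to ensure that each gain is at least half the thermal relaxation rate of its loop. We show that, over all networks, this requirement is optimal up to a constant factor, by constructing periodic flows that coexist with a linearly stable equilibrium. Under the same requirement, we find the exact $L^2$ gain from normalized temperature disturbances to the velocities whenever the equilibrium is linearly stable.
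\end{abstract}

\noindent\textbf{keywords:} Loop thermosyphon; coupled Lorenz systems; decentralized control; global stability; adjoint system; adaptive control; disturbance attenuation

\section{Introduction}\label{sec:intro}
A stability analysis of an interconnected nonlinear system usually produces two sets of feedback gains. Linearization excludes one set, and a Lyapunov function certifies another. The gains in between are left undecided. This paper closes the gap for sufficiently heated networks of thermosyphon loops that exchange momentum and heat at their contact points.

We use the Lorenz-type model of \cite{Wu,DW1,DW2} on a general network of $n$ loops. With the local controllers $u_i=-k_iy_i$, the closed-loop equations are
\begin{equation}\label{model}
\begin{cases}
\dot x_i=p\big\{(y_i-x_i)-\sum_{j}\gamma_{ij}(x_i-x_j)\big\}\\
\dot y_i=R_ix_i-x_iz_i-k_iy_i\\
\dot z_i=x_iy_i-z_i-\sum_j\eta_{ij}(z_i-z_j),\qquad i=1,\dots,n.
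\end{cases}
\end{equation}
The nomenclature and the standing assumptions are as follows.

\medskip
\begin{tabular}{p{0.2\linewidth}p{0.7\linewidth}}
$x_i$ & Fluid velocity in loop $i$.\\
$y_i,\ z_i$ & Horizontal and vertical temperature differences in loop $i$.\\
$p>0,\ R_i>0$ & Prandtl-type parameter and Rayleigh numbers.\\
$\gamma_{ij}=\gamma_{ji}\ge0$ & Momentum coupling between loops $i$ and $j$, with $\gamma_{ii}=0$.\\
$\eta_{ij}=\eta_{ji}\ge0$ & Thermal coupling between loops $i$ and $j$, with $\eta_{ii}=0$.\\
$k_i\in\mathbb R$ & Feedback gain, including any natural damping of $y_i$.\\
$M$ & Matrix with $M_{ii}=1+\sum_j\gamma_{ij}$ and $M_{ij}=-\gamma_{ij}$ for $i\ne j$.\\
$N$ & Matrix with $N_{ii}=1+\sum_j\eta_{ij}$ and $N_{ij}=-\eta_{ij}$ for $i\ne j$.
\end{tabular}
\medskip

\noindent We call $N_{ii}$ the thermal relaxation rate of loop $i$. The triangular system of \cite{DW1} is the case $n=3$, with $(\gamma_{12},\gamma_{13},\gamma_{23})=(\gamma_1,\gamma_2,\gamma_3)$, the same labeling for $\eta$, and all couplings between $0$ and $1$.

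The closest work is that of Dey and Wu. Their main theorem \cite[Theorem 6]{DW1} gives lower bounds on $k_1,k_2,k_3$ that suffice for global asymptotic stability of the triangular system, provided the Rayleigh numbers are close enough to each other. The bounds come from the Lyapunov function
\begin{equation}\label{V0}
V_0=\frac12\sum_i\Big(\frac{R_i}{p}x_i^2+y_i^2+z_i^2\Big).
\end{equation}
In \cite[Theorem 2.1]{DW2}, they use the same function for a chain of any length with uniform couplings $\gamma,\eta$, under the assumption $\gamma(\max_iR_i/\min_iR_i-1)<1$. That paper also treats adaptive gains and negative or nonlinear thermal coupling, and it reviews the earlier results for two, three and four loops. The conditions in \cite{DW1,DW2} are sufficient conditions only. For a single loop, the global and linear stability thresholds are known to coincide, both in the Lorenz equations \cite{Sparrow} and in a partial differential equation model \cite{BCR}. The classical way to prove such a coincidence is to weight the energy so that the linearization becomes symmetric \cite{Joseph}. For \eqref{model}, this works when the Rayleigh numbers are comparable, but we shall see that in general no quadratic function reaches the linear threshold.

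Our approach is to regard the velocity as a given function of time and to estimate the work of buoyancy through the adjoint of the temperature equations. The adjoint system turns out to describe a uniformly heated network, whatever the $R_i$ are, and it therefore has an invariant product of discs. The ingredients have precedents. Souza and Doering \cite{SD} treat the Lorenz velocity as a control in order to bound heat transport, and duality estimates are standard for reaction--diffusion systems \cite{Pierre}. An invariant disc for a single Lorenz system is classical, see \cite{DG}, as are invariant regions for diffusive systems \cite{CCS}. We are not aware of an earlier use of their combination for \eqref{model}.

To state the results, let $R=\diag(R_i)$ and $K=\diag(k_i)$, and define
\begin{equation}\label{S}
S=M-RK^{-1},\qquad \K=\{k\in(0,\infty)^n:\ S\succeq0\},
\end{equation}
where $\succeq0$ and $\succ0$ mean positive semidefinite and positive definite. Our contributions are the following.
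\begin{itemize}
\item[(i)] If $R_i\ge M_{ii}N_{ii}/2$ for all $i$, the origin is globally asymptotically stable if and only if $k\in\K$. For the triangular system it is enough that $R_i\ge9/2$; the Rayleigh numbers in the examples of \cite{DW1} range from $35$ to $56$. For arbitrary $R_i>0$, the same equivalence holds among the gains with $k_i\ge N_{ii}/2$ for all $i$ (Theorem \ref{main}).
\item[(ii)] The requirement $k_i\ge N_{ii}/2$ cannot be dropped, even for the triangular system. Over all networks, it cannot be replaced by a lower bound that is sublinear in $N_{ii}$ (Theorem \ref{counter}).
\item[(iii)] If $k\in\K$ and $k_i\ge N_{ii}/2$ for all $i$, vanishing disturbances in the $y$-equations do not prevent convergence. If also $S\succ0$, the $L^2$ gain from the normalized disturbance to the velocity is exactly $1/\lambda_{\min}(S)$ (Theorem \ref{dist}).
\end{itemize}

Section \ref{sec2} proves the exact bounds, compares them with the earlier ones, and applies them to the adaptive gain search. Section \ref{sec3} constructs the periodic flows behind (ii). Disturbances are treated in Section \ref{sec4}, and Section \ref{sec5} concludes.

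\section{Exact Stability Bounds on Feedback Gains}\label{sec2}
Write $\xi=(x,y,z)$, $X=\diag(x_i)$ and $\one=(1,\dots,1)^\top$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_T$ is the norm of $L^2(0,T)$. For later use we include a continuous input $f:[0,\infty)\to\mathbb R^n$ and consider
\begin{equation}\label{vec}
\dot x=p(y-Mx),\qquad \dot y=Rx-Xz-Ky+f,\qquad \dot z=Xy-Nz .
\end{equation}
System \eqref{model} is the case $f=0$. The matrices $M$ and $N$ are symmetric, with $M,N\succeq I$ and $M\one=N\one=\one$. The cubic terms cancel in the derivative of $|\xi|^2$, so $\frac{d}{dt}|\xi|^2\le C|\xi|^2+|f|^2$, and solutions exist for all $t\ge0$.

We use three standard facts about a symmetric matrix with nonpositive off-diagonal entries \cite{BP}. If it is positive definite, its inverse has nonnegative entries. If it has a null vector with positive entries, it is positive semidefinite. If it is irreducible, its smallest eigenvalue is simple and has a positive eigenvector.

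The first lemma identifies the gains that linearization excludes.

\begin{lemma}\label{lin}
If $k\in\mathbb R^n\setminus\K$, the Jacobian of \eqref{model} at the origin has a positive eigenvalue. For $k\in\K$, the Jacobian is Hurwitz if and only if $S\succ0$. Every $k\in\K$ satisfies $k_i\ge R_i/M_{ii}$.
\end{lemma}
\begin{proof}
The Jacobian is $\diag(J,-N)$, where
\[
J=\begin{bmatrix}-pM&pI\\ R&-K\end{bmatrix}=-DQ,\qquad
D=\begin{bmatrix}pI&0\\0&R\end{bmatrix},\qquad
Q=\begin{bmatrix}M&-I\\-I&R^{-1}K\end{bmatrix}.
\]
Thus $J$ is similar to the symmetric matrix $-D^{1/2}QD^{1/2}$, which has the inertia of $-Q$. If some $k_i\le0$, then $Q$ has the negative principal minor $M_{ii}k_i/R_i-1$, and so it has a negative eigenvalue. If all $k_i>0$, taking a Schur complement shows that $Q$ is congruent to $\diag(S,R^{-1}K)$. This proves the first two assertions. The third is the inequality $S_{ii}\ge0$.
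\end{proof}

The next two lemmas use the condition
\begin{equation}\label{H1}
k_i\ge \tfrac12N_{ii},\qquad i=1,\dots,n.
\end{equation}
Given $T>0$ and a continuous function $x:[0,T]\to\mathbb R^n$, we define $(a,b)$ on $[0,T]$ by the linear adjoint system
\begin{equation}\label{adj}
-\dot a=Xb-Ka,\qquad -\dot b=-Xa+\one-Nb,\qquad a(T)=0,\quad b(T)=\one .
\end{equation}
The Rayleigh numbers do not appear in \eqref{adj}. In reversed time, $(a,\one-b)$ solves the temperature equations of \eqref{model} with every $R_i$ equal to $1$.

\begin{lemma}\label{disc}
If \eqref{H1} holds, then $a_i^2+b_i^2\le1$ on $[0,T]$ for every $i$.
\end{lemma}
\begin{proof}
Put $\rho_i=a_i^2+b_i^2$, and let a prime denote the derivative with respect to $s=T-t$. The terms containing $x_i$ cancel in $\rho_i'$. Using $2b_i\le1+b_i^2$ and $2b_ib_j\le b_i^2+b_j^2$, and then \eqref{H1}, we obtain
\begin{align*}
\rho_i'&=-2k_ia_i^2+2b_i-2N_{ii}b_i^2+2\sum_j\eta_{ij}b_ib_j\\
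&\le 1-2k_ia_i^2-N_{ii}b_i^2+\sum_j\eta_{ij}b_j^2\ \le\ 1-(N\rho)_i .
\end{align*}
Since $N\one=\one$, the vector $\sigma=\one-\rho$ satisfies $\sigma'+N\sigma\ge0$ componentwise, and $\sigma=0$ at $s=0$. The off-diagonal entries of $-N$ are nonnegative, so $e^{-sN}$ has nonnegative entries for $s\ge0$. Variation of constants gives $\sigma\ge0$.
\end{proof}

We now transfer this bound to the original system. Define the nonnegative functions
\[
E(\xi)=\frac{|x|^2}{2p}+\sum_i\Big(\sqrt{y_i^2+z_i^2}-z_i\Big),\qquad
\Psi(x)=\sum_i\frac{R_i}{2k_i}\,\frac{x_i^4}{k_i^2+x_i^2}.
\]

\begin{lemma}\label{work}
If \eqref{H1} holds, then every solution of \eqref{vec} satisfies, for every $T>0$,
\begin{equation}\label{key}
\frac{|x(T)|^2}{2p}+\int_0^T\big(x^\top Sx+\Psi(x)\big)\,dt\le E(\xi(0))+\|x\|_T\,\|K^{-1}f\|_T .
\end{equation}
\end{lemma}
\begin{proof}
Solve \eqref{adj} with the velocity $x(t)$ of the given solution. Then
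\begin{align*}
\frac{d}{dt}\big[a^\top y+(b-\one)^\top z\big]
&=(Ka-Xb)^\top y+a^\top(Rx-Xz-Ky+f)\\
&\quad+\big(Xa+N(b-\one)\big)^\top z+(b-\one)^\top(Xy-Nz)\\
&=a^\top(Rx+f)-x^\top y .
\end{align*}
We add the identity $\frac{d}{dt}|x|^2/(2p)=x^\top y-x^\top Mx$ and integrate. The bracket vanishes at $t=T$. At $t=0$, Lemma \ref{disc} gives $a_iy_i+b_iz_i\le\sqrt{y_i^2+z_i^2}$. Hence
\begin{equation}\label{dual}
\frac{|x(T)|^2}{2p}+\int_0^Tx^\top Mx\,dt\le E(\xi(0))+\sum_i\int_0^T\big(R_ia_ix_i+a_if_i\big)\,dt .
\end{equation}

To estimate the right-hand side, multiply the equation for $a_i$ by $a_i$ and integrate:
\[
\tfrac12a_i(0)^2+k_i\|a_i\|_T^2=\int_0^Ta_ib_ix_i\,dt\le\|a_i\|_T\|b_ix_i\|_T .
\]
Thus $k_i\|a_i\|_T\le\|b_ix_i\|_T$. Squaring and using $b_i^2\le1-a_i^2$, we get
\begin{equation}\label{a2}
\int_0^T(k_i^2+x_i^2)\,a_i^2\,dt\le\int_0^Tx_i^2\,dt .
\end{equation}
The arithmetic--geometric mean inequality gives
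\[
2k_ia_ix_i\le(k_i^2+x_i^2)a_i^2+\frac{k_i^2x_i^2}{k_i^2+x_i^2}
=(k_i^2+x_i^2)a_i^2+x_i^2-\frac{x_i^4}{k_i^2+x_i^2}.
\]
We multiply by $R_i/(2k_i)$, integrate, and apply \eqref{a2}. The result is
\[
\sum_i\int_0^TR_ia_ix_i\,dt\le\int_0^T\big(x^\top RK^{-1}x-\Psi(x)\big)\,dt .
\]
Finally, \eqref{a2} implies $\|Ka\|_T\le\|x\|_T$, so $\int_0^Ta^\top f\,dt\le\|x\|_T\|K^{-1}f\|_T$. Substituting these two bounds into \eqref{dual} proves \eqref{key}.
\end{proof}

These lemmas lead to the main theorem. For completeness, it also records what the classical weighted energy gives. That argument needs no lower bound on the gains, but it requires
\begin{equation}\label{H2}
R^{-1}N+NR^{-1}\succ0 .
\end{equation}

\begin{theorem}\label{main}
Consider system \eqref{model}.
\begin{itemize}
\item[(a)] If $k\notin\K$, the origin is unstable.
\item[(b)] If $k\in\K$ and either \eqref{H1} or \eqref{H2} holds, the origin is globally asymptotically stable. In this case it is globally exponentially stable if and only if $S\succ0$.
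\item[(c)] Suppose that
\begin{equation}\label{H3}
R_i\ge\tfrac12M_{ii}N_{ii},\qquad i=1,\dots,n,
\end{equation}
or that \eqref{H2} holds. Then a gain vector $k\in\mathbb R^n$ makes the origin globally asymptotically stable if and only if $k\in\K$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) follows from Lemma \ref{lin}. By the same lemma, \eqref{H3} implies \eqref{H1} for every $k\in\K$. So (c) follows from (a) and (b), and it remains to prove (b).

Assume first \eqref{H1}, and put $Y=|y|^2+|z|^2$. Since $k_i\ge1/2$ and $N\succeq I$,
\begin{equation}\label{Y}
\dot Y=2y^\top Rx-2y^\top Ky-2z^\top Nz\le-\tfrac12Y+2|Rx|^2 .
\end{equation}
Because $S\succeq0$, inequality \eqref{key} with $f=0$ and inequality \eqref{Y} give, for all $t\ge0$,
\[
|x(t)|^2\le2pE(\xi(0)),\qquad Y(t)\le Y(0)+8p\,(\max_iR_i)^2E(\xi(0)).
\]
The function $E$ is continuous and $E(0)=0$. Hence the origin is stable and every solution is bounded. It follows that $\Psi(x(t))$ is uniformly continuous, and by \eqref{key} it is integrable on $[0,\infty)$. Barbalat's lemma \cite{Khalil} yields $\Psi(x(t))\to0$, so $x(t)\to0$. Then $Y(t)\to0$ by \eqref{Y}. This proves global asymptotic stability.

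Suppose in addition that $S\succ0$. We claim that there is a constant $C$ such that every solution satisfies
\begin{equation}\label{datko}
\sup_{t\ge0}|\xi(t)|^2+\int_0^\infty|\xi|^2\,dt\le C|\xi(0)|^2 .
\end{equation}
The Jacobian is Hurwitz, so such a bound holds on some ball $|\xi(0)|\le\delta$. Outside this ball,
\[
E(\xi(0))\le\Big(\frac1{2p}+\frac{2\sqrt n}{\delta}\Big)|\xi(0)|^2,
\]
and the bound follows from \eqref{key} for $x$ and then from \eqref{Y} for $(y,z)$. This proves the claim. Starting \eqref{datko} at a time $s\le t$ gives $|\xi(t)|^2\le C|\xi(s)|^2$. Integration over $s\in[0,t]$ then gives $t|\xi(t)|^2\le C^2|\xi(0)|^2$. So $|\xi|$ is at least halved over each time interval of length $4C^2$. Together with \eqref{datko}, this is global exponential stability.

Now assume \eqref{H2}, and let $V=|x|^2/(2p)+\sum_i(y_i^2+z_i^2)/(2R_i)$. Then
\[
\dot V=-x^\top Sx-\sum_i\frac{k_i}{R_i}\Big(y_i-\frac{R_i}{k_i}x_i\Big)^2-z^\top R^{-1}Nz\le0 .
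\]
A trajectory on which $\dot V\equiv0$ has $z\equiv0$ and $y_i=R_ix_i/k_i$. The $z$-equations then give $x_iy_i=0$, so $\xi\equiv0$. LaSalle's principle gives global asymptotic stability. If $S\succ0$, then $\dot V$ is a negative definite quadratic form, and the stability is globally exponential.

In either case, exponential stability requires a Hurwitz Jacobian \cite{Khalil}, and hence $S\succ0$.
\end{proof}

For the triangular system, the theorem replaces the sufficient bounds of \cite{DW1} by three exact inequalities.

\begin{corollary}\label{tri}
Let $n=3$, $0<\gamma_i\le1$, $0\le\eta_i\le1$ and $R_i\ge9/2$. For positive gains, put
\[
s_1=1+\gamma_1+\gamma_2-\frac{R_1}{k_1},\quad
s_2=1+\gamma_1+\gamma_3-\frac{R_2}{k_2},\quad
s_3=1+\gamma_2+\gamma_3-\frac{R_3}{k_3}.
\]
The origin is globally asymptotically stable if and only if the gains are positive and
\[
s_1>0,\qquad s_1s_2>\gamma_1^2,\qquad
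s_1s_2s_3\ge\gamma_3^2s_1+\gamma_2^2s_2+\gamma_1^2s_3+2\gamma_1\gamma_2\gamma_3 .
\]
The stability is globally exponential exactly when the last inequality is strict.
\end{corollary}
\begin{proof}
Condition \eqref{H3} holds because $M_{ii},N_{ii}\le3$. The inequalities say that the leading $2\times2$ block of $S$ is positive definite and that $\det S\ge0$. They imply $S\succeq0$ by a Schur complement. Conversely, let $S\succeq0$. Since $S$ is irreducible, a nonzero null vector has no zero entry. The leading $2\times2$ block is therefore positive definite, and $\det S\ge0$. Finally, $S\succ0$ exactly when also $\det S>0$.
\end{proof}

Knowing the exact region, we can also find the stabilizing controller of least total gain.

\begin{corollary}\label{opt}
Assume \eqref{H3} or \eqref{H2}, and let $r=(\sqrt{R_1},\dots,\sqrt{R_n})^\top$. The minimum of $\sum_ik_i$ over all globally stabilizing gains is $r^\top M^{-1}r$. It is attained only at $k_i=r_i(M^{-1}r)_i$.
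\end{corollary}
\begin{proof}
The vector $v=M^{-1}r$ is positive. For $k\in\K$, the Cauchy--Schwarz inequality gives
\[
r^\top v=v^\top Mv\ge\sum_i\frac{R_iv_i^2}{k_i}\ge\frac{(r^\top v)^2}{\sum_ik_i}.
\]
Thus $\sum_ik_i\ge r^\top v$, and equality forces $k_i=r_iv_i$. These gains satisfy $Sv=0$, so they belong to $\K$. Theorem \ref{main}(c) completes the proof.
\end{proof}

Two simple tests follow from \eqref{S}. Since $M\succeq I$, the local rule $k_i\ge R_i$ always gives $k\in\K$. On the other hand, $k\in\K$ requires $\one^\top S\one=n-\sum_iR_i/k_i\ge0$. So gains with $k_i<R_i$ in every loop leave the origin of \eqref{model} unstable. This applies to the values printed for the simulation in \cite[Section 3]{DW1}.

We next compare Theorem \ref{main} with the earlier criterion. Put
\[
c_{ij}=\frac{(\sqrt{R_i}-\sqrt{R_j})^2}{2\sqrt{R_iR_j}} .
\]
For positive gains, the derivative of \eqref{V0} is $-x^\top RSx-\sum_ik_i(y_i-R_ix_i/k_i)^2-z^\top Nz$. In the variable $R^{1/2}x$, the criterion of \cite{DW1,DW2} therefore reads
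\begin{equation}\label{old}
S-[\gamma_{ij}c_{ij}]\succ0 .
\end{equation}
Suppose that the momentum coupling graph is connected and the $R_i$ are not all equal. At a boundary point of $\K$, the matrix $S$ has a positive null vector, on which the quadratic form in \eqref{old} is negative. So \eqref{old} fails in a neighborhood of the whole boundary of $\K$. Similarly, \eqref{H2} is equivalent to $N-[\eta_{ij}c_{ij}]\succ0$. By diagonal dominance, this holds for the triangular system whenever $\max_iR_i\le6\min_iR_i$.

As an example, take the triangle with all couplings equal to $1/2$ and $(R_1,R_2,R_3)=(5,5,125)$. Then $M=N$ and $\one^\top(M-[\gamma_{ij}c_{ij}])\one=-1/5$. Hence no gains satisfy \eqref{old}, and the matrix in \eqref{H2} is indefinite. Condition \eqref{H3} holds, however, and Corollary \ref{opt} gives the optimal stabilizing gains $k=(9,9,85)$.

For these gains, no positive definite quadratic form $V$ satisfies $\dot V\le0$ everywhere. Indeed, the cubic part $\sum_ix_i(y_i\partial_{z_i}-z_i\partial_{y_i})V$ of $\dot V$ would have to vanish, which forces $V=x^\top Px+\sum_i\omega_i(y_i^2+z_i^2)$. Let $\xi_0$ be the positive vector in the $(x,y)$-space that spans $\ker J$. The nonpositive form $\dot V$ vanishes at $\xi_0$, so its gradient $J^\top\nabla V(\xi_0)$ vanishes too. Thus $\nabla V(\xi_0)$ is a multiple of $D^{-1}\xi_0$, and $\omega_iR_i$ is independent of $i$. Setting $x=y=0$ now gives $z^\top R^{-1}Nz\ge0$ for all $z$, which is false.

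When the parameters are unknown, \cite{DW1,DW2} determine the gains from the adaptive law
\begin{equation}\label{adapt}
\dot k_i=\alpha_iy_i^2,\qquad \alpha_i>0 .
\end{equation}
The limiting gains need not be stabilizing. For instance, if $x(0)=y(0)=0$, the gains never change. Theorem \ref{main} allows us to show that such cases are exceptional. The convergence argument below is that of \cite[Theorem 2.2]{DW2} with different weights. The measure argument is the one used for saddle points in \cite{PP}; see \cite{Townley} for generic limiting gains of linear plants.

\begin{theorem}\label{adaptive}
Every solution of \eqref{model}, \eqref{adapt} satisfies $\xi(t)\to0$ and $k(t)\to k^*$ for some $k^*\in\mathbb R^n$. For Lebesgue almost every $(\xi(0),k(0))\in\mathbb R^{4n}$, the limit $k^*$ belongs to $\K$. If \eqref{H3} or \eqref{H2} holds, then for these initial values the constant gains $k^*$ globally stabilize \eqref{model}.
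\end{theorem}
\begin{proof}
Let $\bar k=\frac12+\frac12(1+\max_iR_i)^2$ and
\[
V=\frac12\Big(\frac{|x|^2}{p}+|y|^2+|z|^2\Big)+\sum_i\frac{(k_i-\bar k)^2}{2\alpha_i}.
\]
Then $\dot V=-x^\top Mx+x^\top(I+R)y-\bar k|y|^2-z^\top Nz\le-\frac12|\xi|^2$. Solutions are therefore bounded, $\xi\to0$ by Barbalat's lemma, and the monotone gains converge.

Let $F$ be the time-one map, which is a diffeomorphism of $\mathbb R^{4n}$ onto its image. For $k\notin\K$, Lemma \ref{lin} shows that the derivative of $F$ at the fixed point $(0,k)$ has an eigenvalue greater than $1$. By the center-stable manifold theorem \cite[Theorem III.7]{Shub}, there is an open ball around $(0,k)$ such that all points whose forward orbits stay in the ball lie in a $C^1$ disc of positive codimension. Countably many of these balls cover $\{0\}\times(\mathbb R^n\setminus\K)$. If $k^*\notin\K$, the orbit eventually stays in one of them, so the initial value lies in the preimage of the corresponding disc under an iterate of $F$. These preimages form a countable family of null sets. The last assertion follows from Theorem \ref{main}(c).
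\end{proof}

\section{System with a Weakly Heated Loop and Periodic Flows}\label{sec3}
The set $\K$ does not involve the thermal coupling, in agreement with the observation made in \cite{DW1,DW2} for their bounds. One might therefore expect Theorem \ref{main}(b) to hold with no further condition. This section shows that it does not. We consider the triangular system with
\begin{equation}\label{par}
\begin{gathered}
p=10,\qquad \gamma_i=\eta_i=\tfrac12,\\
(R_1,R_2,R_3)=(125-\varepsilon^3,\,125-\varepsilon^3,\,\varepsilon^6),\qquad k=(100,\,100,\,\varepsilon^2).
\end{gathered}
\end{equation}
The analysis follows the standard treatment of a symmetric double zero eigenvalue \cite{Carr}. All decimal numbers below are exact.

\begin{lemma}\label{cycle}
For all sufficiently small $\varepsilon>0$, the parameters \eqref{par} give $S\succ0$, and \eqref{model} has a nonconstant hyperbolic periodic orbit.
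\end{lemma}
\begin{proof}
\emph{The linear part.} Here $M=N$ has diagonal entries $2$ and off-diagonal entries $-1/2$. The matrix $S_0=M-\diag(5/4,5/4,0)$ has eigenvalues $0$, $5/4$, $9/4$ and null vector $v=(2,2,1)^\top$. Since $S=S_0+\diag(\varepsilon^3/100,\varepsilon^3/100,-\varepsilon^4)$, its smallest eigenvalue is $\frac{8}{900}\varepsilon^3+O(\varepsilon^4)>0$.

At $\varepsilon=0$, the $y_3$-row of the Jacobian vanishes. As in Lemma \ref{lin}, the block belonging to $(x,y_1,y_2)$ is similar to a symmetric matrix with the inertia of $-\diag(S_0,\frac45I_2)$. So the full Jacobian has a double eigenvalue $0$ and seven negative eigenvalues. Introduce the coordinates
\[
\mu=\frac{2x_1+2x_2+x_3}{10}+\frac{y_1+y_2}{50},\qquad \nu=y_3 .
\]
By \eqref{model}, they satisfy exactly
\begin{equation}\label{munu}
\dot\mu=\nu-\frac{\varepsilon^3(x_1+x_2)+x_1z_1+x_2z_2}{50},\qquad
\dot\nu=\varepsilon^6x_3-\varepsilon^2\nu-x_3z_3 .
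\end{equation}
At $\varepsilon=0$, the center subspace is $x=\mu v+\nu g$, $y=\mu Mv+\nu h$, $z=0$, where
\[
Mv=(2.5,\,2.5,\,0)^\top,\quad g=(-0.088,\,-0.088,\,0.406)^\top,\quad h=(-0.135,\,-0.135,\,1)^\top .
\]
Indeed, $J(v,Mv)=0$ and $J(g,h)=(v,Mv)$, and the coordinates $(\mu,\nu)$ of these two vectors are $(1,0)$ and $(0,1)$.

\emph{The reduction.} The system commutes with $(x,y,z)\mapsto(-x,-y,z)$. By the center manifold theorem with parameters and symmetry \cite{HI}, there is a locally invariant surface through the origin, which is a graph over $(\mu,\nu)$. It is of any prescribed finite smoothness jointly in $(\mu,\nu,R,k)$. On it, $x$ and $y$ are odd functions of $(\mu,\nu)$, and $z$ is even.

At $\varepsilon=0$, write the quadratic part of $z$ as $\mu^2z^{(0)}+\mu\nu z^{(1)}+\nu^2z^{(2)}$. To first order, $\dot\mu=\nu$ and $\dot\nu=0$. Comparing the coefficients of $\mu^2$ and $\mu\nu$ in $\dot z+Nz=Xy$ gives
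\[
Nz^{(0)}=(5,\,5,\,0)^\top,\qquad 2z^{(0)}+Nz^{(1)}=(-0.49,\,-0.49,\,1)^\top .
\]
Hence $z^{(0)}=(4,4,2)^\top$ and $z^{(1)}=-(7.392,\,7.392,\,5.196)^\top$.

Now set $\mu=\varepsilon U$, $\nu=\varepsilon^2W$ and $\tau=\varepsilon t$. The parameters \eqref{par} differ from their limiting values by $O(\varepsilon^2)$. So, on the surface and for bounded $(U,W)$,
\[
x=\varepsilon Uv+\varepsilon^2Wg+O(\varepsilon^3),\qquad
z=\varepsilon^2U^2z^{(0)}+\varepsilon^3UWz^{(1)}+O(\varepsilon^4).
\]
Substitution into \eqref{munu} yields
\begin{equation}\label{red}
\begin{aligned}
\frac{dU}{d\tau}&=W-0.32\,\varepsilon U^3+O(\varepsilon^2),\\
\frac{dW}{d\tau}&=-2U^3+\varepsilon(4.384\,U^2-1)W+O(\varepsilon^2),
\end{aligned}
\end{equation}
where the remainders are $O(\varepsilon^2)$ in $C^2$ on compact sets.

\emph{The periodic orbit.} For $\varepsilon=0$, system \eqref{red} conserves $H=(W^2+U^4)/2$, and the orbit $\Gamma_A$ through $(A,0)$ is periodic for each $A>0$. For $\varepsilon>0$,
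\[
\frac{dH}{d\tau}=\varepsilon\big[(4.384\,U^2-1)W^2-0.64\,U^6\big]+O(\varepsilon^2).
\]
Along $\Gamma_A$ we have $\frac{d}{d\tau}(U^3W)=3U^2W^2-2U^6$, so $\oint U^6d\tau=\frac32\oint U^2W^2d\tau$. Starting from $(A,0)$, the change of $H$ over one return to the positive $U$-axis is therefore $\varepsilon\Delta(A)+O(\varepsilon^2)$, locally in $C^1$ with respect to $A$, where
\[
\Delta(A)=\oint_{\Gamma_A}(3.424\,U^2-1)W^2\,d\tau=C_1A^5-C_2A^3,\qquad C_1,C_2>0 .
\]
The last equality uses the scaling $(U,W,\tau)\mapsto(AU,A^2W,\tau/A)$. The function $\Delta$ has a simple positive zero. By the implicit function theorem, \eqref{red} has a hyperbolic periodic orbit for small $\varepsilon>0$.

This gives a periodic orbit of \eqref{model} within $O(\varepsilon)$ of the origin. Along it, the variational equation normal to the surface is a small perturbation of a constant Hurwitz system. The remaining seven Floquet multipliers thus lie inside the unit circle.
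\end{proof}

\begin{theorem}\label{counter}
The following statements hold for system \eqref{model}.
\begin{itemize}
\item[(a)] For $n=3$, there is a nonempty open set of parameters, with $p,R_i,k_i>0$ and $\gamma_i,\eta_i\in(0,1)$, for which $S\succ0$ but the origin is not globally asymptotically stable.
\item[(b)] Let $\phi:[1,\infty)\to\mathbb R$ satisfy $\phi(s)/s\to0$ as $s\to\infty$. There is a network, with thermal couplings allowed to exceed $1$, and there are positive gains with $S\succ0$ and $k_i\ge\phi(N_{ii})$ for all $i$, for which the origin is not globally asymptotically stable.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) follows from Lemma \ref{cycle}, because hyperbolic periodic orbits and the inequality $S\succ0$ persist under small changes of the parameters.

For (b), fix $\varepsilon<1$ as in Lemma \ref{cycle}. Let $p,M,N,R,K$ refer to \eqref{par}, and let $\xi(t)$ be the periodic solution. Choose $\beta>1$ with $\phi(2\beta)\le\beta\varepsilon^2$. Then $\beta\xi(\beta t)$ is a hyperbolic periodic solution of \eqref{vec} with $f=0$ and data $(\beta p,M,\beta N,\beta R,\beta K)$.

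We approximate these data by a network of $3+m$ loops with parameter $\beta p$. The first three loops have Rayleigh numbers $\beta R_i$ and gains $\beta k_i$. Their mutual momentum couplings are $1/2$, and their mutual thermal couplings are $\beta/2$. Each of the other $m$ loops has thermal coupling $(\beta-1)/m$ to each of the first three, and no other coupling. We give each added loop the Rayleigh number $1$ and a gain greater than both $1$ and $\phi(1+3(\beta-1)/m)$. Each of the first three loops has thermal relaxation rate $2\beta$, so all the required bounds on the gains hold. The matrix \eqref{S} of the new network is block diagonal, and it is positive definite.

Consider the invariant subspace on which the added loops have $x_j=y_j=0$ and a common value $z_j=\zeta$. On it, the vertical temperature equations are
\[
\dot z=Xy-\beta Nz+(\beta-1)\zeta\one,\qquad
\dot\zeta=-\zeta+\frac{\beta-1}{m}\sum_{i=1}^3(z_i-\zeta),
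\]
with $x,y,z\in\mathbb R^3$. When $1/m$ is replaced by $0$, the resulting ten-dimensional system has the hyperbolic periodic solution $(\beta\xi(\beta t),0)$. This solution persists for all large $m$.
\end{proof}

If the thermal couplings in part (a) are set to zero, then $N=I$ and \eqref{H2} holds, so the origin is globally exponentially stable. Positive thermal coupling can therefore destroy global stability while leaving linear stability intact.

\section{System with Disturbances}\label{sec4}
We return to \eqref{vec} with a nonzero input $f$. It may be an external disturbance, or the residual between a disturbance and its estimate in the rejection scheme of \cite[Section 3]{DW1}. The normalized disturbance $K^{-1}f$ is, up to sign, the equivalent error in the measurement of $y$.

\begin{theorem}\label{dist}
Let $k\in\K$ satisfy \eqref{H1}, which is automatic under \eqref{H3}, and let $f$ be continuous.
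\begin{itemize}
\item[(a)] If $f$ is bounded, every solution of \eqref{vec} is bounded. If $f(t)\to0$, every solution tends to the origin.
\item[(b)] If $\lambda=\lambda_{\min}(S)>0$, every solution satisfies
\begin{equation}\label{gain}
\|x\|_T\le\frac1\lambda\|K^{-1}f\|_T+\sqrt{\frac{E(\xi(0))}{\lambda}}\qquad\text{for all }T>0 .
\end{equation}
The coefficient $1/\lambda$ cannot be decreased, even if the last term is replaced by another function of $\xi(0)$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $G=|y|^2+|z-R\one|^2$. The terms containing $x$ cancel in $\dot G$, and
\[
\dot G\le-G+2\sqrt G\,\big(|f|+|NR\one|\big).
\]
So $y$ and $z$ are bounded, and $x$ is bounded because $M\succ0$.

Suppose that $f\to0$. Let $B$ be a compact set containing the trajectory, and let $\delta>0$. By Theorem \ref{main}, the origin of the unforced system is globally asymptotically stable, so it attracts $B$ uniformly. Choose $T$ such that every unforced solution starting in $B$ has norm at most $\delta$ at time $T$. By Gronwall's inequality, $\xi(t+T)$ differs from the value at time $T$ of the unforced solution starting at $\xi(t)$ by at most $C\sup_{s\ge t}|f(s)|$, with $C$ independent of $t$. Hence $\limsup_{t\to\infty}|\xi(t)|\le\delta$, and $\delta$ was arbitrary.

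(b) Lemma \ref{work} gives $\lambda\|x\|_T^2\le E(\xi(0))+\|x\|_T\|K^{-1}f\|_T$, which implies \eqref{gain}. For optimality, let $e$ be a unit eigenvector of $S$ for $\lambda$, and take the constant input $f=\delta Ke$. The Jacobian at the origin is invertible. So for small $\delta>0$ there is an equilibrium with $KSx=f+O(\delta^2)$, that is, $x=\delta e/\lambda+O(\delta^2)$. Starting at this equilibrium and letting $T\to\infty$ shows that any admissible coefficient is at least $1/\lambda+O(\delta)$. Now let $\delta\to0$.
\end{proof}

In particular, for the gains in Theorem \ref{dist}, a disturbance rejection controller drives the state to the origin whenever its estimation error tends to zero. The convergence of a particular observer is a separate question, which we do not address.

\section{Conclusions}\label{sec5}
For thermosyphon networks with symmetric nonnegative couplings and $R_i\ge M_{ii}N_{ii}/2$, the globally stabilizing proportional gains are exactly the positive gains with $M-RK^{-1}\succeq0$. This settles the gain selection problem for the triangular system with couplings at most $1$ and Rayleigh numbers at least $9/2$. Under the same assumptions, it gives the controller of least total gain and shows that the adaptive search finds globally stabilizing gains from almost every initial state and initial gain. With a weakly heated loop, a periodic flow can coexist with a linearly stable origin. We have not determined the best constant in place of $1/2$ in \eqref{H1}, nor the exact stability region when \eqref{H1} and \eqref{H2} both fail.

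\end{document}
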